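# Neural Matrix Inversion Beyond Lipschitz Networks: Why Poles Can't Help, and Where They Can

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, Wu and Xi showed that a polynomial Lipschitz model for inverting $n\times n$ matrices has an infinite $k$-th error moment when $k>n^2$. Their argument needs the model to be locally bounded, and it does not reach the mean squared error. We remove both restrictions. Our networks have arbitrary real weights and piecewise analytic activations, which may have jumps and poles. At every fixed depth, all error moments of order $k\ge1$ are infinite unless the network has $\exp(n^{\Omega(1)})$ neurons. The range of $k$ is optimal, and a construction shows that the threshold size is $\exp(n^{\Theta(1)})$ for every fixed number $L\ge2$ of hidden layers. For the usual activations we also show that discarding nearly singular data does not repair the failure. As the discarded neighborhood shrinks, the best choice of weights becomes no better than always returning the zero matrix.

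## 1 Introduction

Neural networks are increasingly proposed as parallel substitutes for routines of numerical linear algebra, and matrix inversion is a basic test case. Away from singular matrices there are good positive results. Kutyniok et al. (2022) emulate the Neumann series with ReLU networks, Dörich et al. (2026) treat sparse positive definite systems, and Kratsios et al. (2026) compile general numerical algorithms into networks.

Ji et al. (2025) studied data sets that are not separated from the singular matrices. Their Theorem 3.9 states that
$$\mathbb E\,\|\mathrm{Inv}(A)-F(A)\|^k=\infty$$
if $F$ is polynomial Lipschitz, the data set contains a large ball, and $k>n^2$. Their appendix includes $k=n^2$. The reason is that $F$ stays bounded where the inverse blows up. They list the mean squared error and networks outside their class as open directions.

For locally bounded $F$, lowering the exponent to $k=1$ is essentially the classical tail estimate for the distance to singularity (Demmel, 1988; Edelman, 1988). The real difficulty is to drop boundedness. A network that can divide, for example in a normalization layer without a stabilizing constant, can blow up too. With enough depth it can invert matrices exactly (Csanky, 1976). We therefore ask: *how large must a network with singular activations be before its expected inversion error can be finite?*

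Our approach is to show that the network must first make the singular matrices a level set of one of its internal functions, and that this is expensive. The closest earlier work on this step concerns algebraic circuits. Limaye et al. (2025) proved superpolynomial lower bounds at constant depth, which Bhargav et al. (2022) sharpened. Andrews and Forbes (2022) extended such bounds to determinantal ideals, which include all multiples of the determinant. These bounds are at most quasipolynomial and concern the computation of polynomials. We need a statement about transcendental and discontinuous networks whose error is only assumed to be finite.

Our contributions are the following.

- **Infinite error without a Lipschitz condition.** A network with $L\ge2$ hidden layers and fewer than $\exp(n^{3^{1-L}}/20)/(42n)$ neurons has infinite $k$-th error moment for every $k\ge1$, on every open set containing a singular matrix (Theorem 3.8). For $L=2$ the bound improves to $\binom n{\lfloor n/2\rfloor}$. For $L=1$ no size suffices.
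- **The exact asymptotic error on truncated data.** Remove all matrices within distance $\delta$ of a singular one. For tame activations and a similar size bound, the error minimized over all weights is $1-o(1)$ times the error of the zero predictor as $\delta\to0$ (Theorem 3.7).
- **A converse.** With $L\ge2$ hidden layers, $\exp(O(n^{1/(L-1)}\log n))$ neurons give arbitrarily small uniform error on all invertible matrices in a bounded set (Theorem 4.1).

## 2 Polynomial Lipschitz Models and Their Generalization

Throughout, $n\ge2$, $\mathrm{Inv}(A)=A^{-1}$, and $\|\cdot\|$ is any norm on $\mathbb R^{n\times n}$. The singular values of $A$ are $s_1(A)\ge\dots\ge s_n(A)$.

Let $\Sigma$ be the set of matrices of rank $n-1$. It is an analytic hypersurface, dense in the set of singular matrices. We write $\omega$ for its surface measure and $\nu=\nabla\det/\|\nabla\det\|_F$ for its unit normal.

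### 2.1 Piecewise Analytic Networks

**Definition 2.1.** A function $\sigma:\mathbb R\to\mathbb R$ is *piecewise analytic* if it is real analytic outside a closed countable set $E_\sigma$. Nothing is assumed about its behavior at or near $E_\sigma$.

A *network* of size $S$ and depth $L$ has neurons $z_j=\sigma_j(g_j)$, $1\le j\le S$, numbered layer by layer in $L$ hidden layers. Each $\sigma_j$ is piecewise analytic. Each $g_j$ is an affine function of the input and of neurons in lower layers. The outputs are affine functions of the input and all neurons.

Examples of activations are ReLU, steps, the floor function, $\exp$, $\log|x|$, $1/x$ and $\sin(1/x)$, with arbitrary values where they are undefined. Products can be formed from squares. Hence attention, normalization and residual blocks are networks of constant depth and polynomial size.

An *architecture* fixes the layers and activations and lets the vector $\theta$ of weights and biases vary. It is *tame* if its activations are definable in one o-minimal expansion of the real field. ReLU, steps, sigmoid, tanh, GELU, $\exp$, $\log$, powers and $1/x$ may all be used together (Wilkie, 1996; Speissegger, 1999).

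### 2.2 Models with an Arbitrary Head

**Definition 2.2.** An *$(S,L)$-model* is a map
$$F(A)=H\big(A,N_1(A),\dots,N_m(A)\big),$$
where $m$ is any finite number, each $N_i$ is a network of size at most $S$ and depth at most $L$, and $H$ is a matrix-valued Borel map that is bounded on bounded sets.

Polynomial Lipschitz maps are bounded on bounded sets. The models of Ji et al. are therefore covered by the case $S=0$, $L=1$.

## 3 Why Can't: Limits of Networks with Singular Activations

The longer proofs of this section are in Appendix A.

- Subsection 3.1 shows that a small model is bounded near almost every singular matrix.
- Subsection 3.2 determines the error after nearly singular matrices are removed.
- Subsection 3.3 treats the expectation over the whole data set.

### 3.1 Pointwise Approximation

A scalar network is *analytic at a point* if each activation is analytic at the argument it receives there. The *$d$-jet* of a function $g$ at $x$ is the Taylor polynomial of degree $d$ of $\xi\mapsto g(x+\xi)$.

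Let $\mathcal J_d(S,\Delta)$ be the closure of the set of $d$-jets of analytic networks of size at most $S$ and depth at most $\Delta$. Membership is preserved by linear substitutions of the variables and by affine maps of the value.

A *path polynomial* is a nonzero homogeneous polynomial of degree $d\ge2$ of the form
$$f=c^\top(I-X)^{-1}b,$$
where $X$ is strictly upper triangular of order $n-1$ and the entries of $X,b,c$ are linear forms. Necessarily $d\le n$. Let $h(n,\Delta)$ be the least $S$ such that every path polynomial $f$ lies in $\mathcal J_{\deg f}(S,\Delta)$, or $\infty$ if there is no such $S$.

**Lemma 3.1.** We have $h(n,0)=\infty$ and $h(n,1)\ge\binom n{\lfloor n/2\rfloor}$. For all $\Delta\ge1$,
$$h(n,\Delta)\ \ge\ \frac1{42n}\exp\Big(\frac1{20}\,n^{3^{-\Delta}}\Big).$$

The proof is in Appendix A.1.

Call a point *regular* for a network if, for every $j$, either $g_j$ takes a value outside $E_{\sigma_j}$ there or $g_j$ is constant nearby. By induction on $j$, the points regular for the first $j$ neurons form an open set. Near such a point these neurons form an analytic network, once we replace $\sigma_i$ by a constant whenever $g_i$ is locally constant.

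**Lemma 3.2.** Consider a network of size $S$ and depth $L$. Suppose that either

1. $\Gamma$ is the graph of a continuous real function on a nonempty open set, and no point of $\Gamma$ is regular; or
2. $\Gamma=\Sigma$, and the irregular points of $\Sigma$ have positive $\omega$-measure.

Then near some point of $\Gamma$ there is an analytic network $g\not\equiv0$, of size at most $S-1$ and depth at most $L-1$, that vanishes on $\Gamma$.

*Proof.* In case 1, let $j$ be the first index such that no point of $\Gamma$ is regular for the first $j$ neurons. Take a point of $\Gamma$ that is regular for the first $j-1$. On a small connected neighborhood of it in $\Gamma$, the function $g_j$ is continuous with values in the countable set $E_{\sigma_j}$. It therefore equals a constant $e$ there. It is not locally constant in the ambient space, so $g=g_j-e$ works.

In case 2, countability gives $j$ and $e\in E_{\sigma_j}$ for which the following set has positive measure: the points of $\Sigma$ that are regular for the first $j-1$ neurons, where $g_j=e$ and $g_j$ is not locally constant. Choose a point of this set all of whose neighborhoods meet it in positive measure. By analyticity, $g=g_j-e$ vanishes on $\Sigma$ near that point. ∎

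The next lemma allows $g$ to vanish to any order. Its rescaling follows an idea of Bürgisser (2004) and of Andrews and Forbes (2022).

**Lemma 3.3.** Suppose that near a point of $\Sigma$ an analytic network $g\not\equiv0$ of size $S$ and depth at most $\Delta$ vanishes on $\Sigma$. Then $S\ge h(n,\Delta)$.

*Proof.* The determinant is a local analytic coordinate at each point of $\Sigma$. Hence $g=u\cdot\det^m$, where $m\ge1$ and $u$ is analytic and not identically zero on $\Sigma$. Move to a point of $\Sigma$ where $u\ne0$. After an invertible substitution $A\mapsto PAQ$, this point is $Y_0=\mathrm{diag}(I_{n-1},0)$.

Let $f$ be a path polynomial of degree $d$, and put
$$A(x,t)=\begin{pmatrix}I-X(x)&b(x)\\c(x)^\top&t\end{pmatrix},\qquad\text{so that}\quad\det A(x,t)=t-f(x).$$
For small $\tau>0$, the function
$$\tau^{-dm}g\big(A(\tau x,\tau^d)\big)=u\big(A(\tau x,\tau^d)\big)\,(1-f(x))^m$$
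is an analytic network at $x=0$ of size $S$ and depth at most $\Delta$. As $\tau\to0$, its $d$-jet tends to $u(Y_0)(1-mf)$. Thus $f\in\mathcal J_d(S,\Delta)$. ∎

**Theorem 3.4 (Pointwise Approximation).** Let $F$ be an $(S,L)$-model with $S<h(n,L-1)$. Then $F$ is bounded near $\omega$-almost every $Y\in\Sigma$. At each such $Y$,
$$\lim_{A\to Y,\ \det A\ne0}\frac{\|\mathrm{Inv}(A)-F(A)\|}{\|\mathrm{Inv}(A)\|}=1.$$

*Proof.* By Lemmas 3.2 and 3.3, almost every $Y$ is regular for all the $N_i$. They are then bounded near $Y$, and so is $F$. The limit follows because $\|\mathrm{Inv}(A)\|\to\infty$. ∎

### 3.2 Expectation over a Subset

Ji et al. recommend excluding a neighborhood of the singular matrices from the data. The Frobenius distance from $A$ to those matrices is $s_n(A)$, so we study
$$R_k(F,\delta)=\mathbb E_{A\sim p}\Big[\|\mathrm{Inv}(A)-F(A)\|^k\,\mathbf 1\{s_n(A)\ge\delta\}\Big].$$

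Call a probability density $p$ *admissible* if $p(A)\le Ce^{-\|A\|_F}$ for some $C$, $p$ is continuous at $\omega$-almost every point of $\Sigma$, and $\int_\Sigma p\,d\omega>0$. Nondegenerate Gaussians are admissible. So is the uniform density on a ball or box whose interior meets $\Sigma$.

**Lemma 3.5.** Let $p$ be admissible and $k\ge1$. As $\delta\to0$,
$$R_k(0,\delta)\sim c_k\int_\delta^1s^{-k}\,ds,\qquad c_k=2\int_\Sigma\|\nu^\top\|^kp\,d\omega\in(0,\infty).$$
Let $\mathcal F$ be a family of Borel maps. Suppose that for all sequences $F_j\in\mathcal F$ and $\delta_j\downarrow0$,
$$\arctan\big(\delta_jF_j(Y+\delta_j\nu)\big)-\arctan\big(\delta_jF_j(Y-\delta_j\nu)\big)\to0\tag{1}$$
entrywise, in $\omega$-measure on compact subsets of $\Sigma$. Then
$$\liminf_{\delta\to0}\ \inf_{F\in\mathcal F}\frac{R_k(F,\delta)}{R_k(0,\delta)}\ge1.$$

The proof is in Appendix A.2. It uses the fact that the leading part of the inverse changes sign across $\Sigma$, so a useful model must tell the two sides apart. The next lemma shows that a small tame network cannot do so, even when its weights depend on $\delta$.

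**Lemma 3.6.** Let $N_\theta$ be a scalar tame architecture of size $S$ and depth $L$ with $2n(S+1)<h(n,L+1)$. Let $Z_{\theta,y}$ be the boundary of $\{N_\theta>y\}$. For every compact $K\subset\Sigma$,
$$\lim_{\delta\to0}\ \sup_{\theta,y}\ \omega\big\{Y\in K:\ Y+s\nu\in Z_{\theta,y}\text{ for some }|s|\le\delta\big\}=0.$$

The proof is in Appendix A.3.

**Theorem 3.7 (Subset Expectation).** Let $p$ be admissible and $k\ge1$.

(a) Every $(S,L)$-model $F$ with $S<h(n,L-1)$ satisfies $\liminf_{\delta\to0}R_k(F,\delta)/R_k(0,\delta)\ge1$.

(b) Every tame architecture $F_\theta$ of size $S$ and depth $L$ with $2n(S+1)<h(n,L+1)$ satisfies
$$\lim_{\delta\to0}\frac{\inf_\theta R_k(F_\theta,\delta)}{R_k(0,\delta)}=1.$$
In particular, its optimal mean squared error is asymptotic to $c_2/\delta$, and its optimal mean error to $c_1\log(1/\delta)$.

*Proof.* For (a), Theorem 3.4 gives (1) with $\mathcal F=\{F\}$.

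For (b), fix an entry and $\eta>0$. If the two arctangents in (1) differ by more than $\eta$, then the two values of that entry of $F_j$ are separated by one of the finitely many levels $y=\tan(i\eta)/\delta_j$, where $i\in\mathbb Z$ and $|i\eta|<\pi/2$. The segment joining $Y\pm\delta_j\nu$ then meets the corresponding boundary. Lemma 3.6 gives (1), and Lemma 3.5 gives the lower bound. Zero output weights give the upper bound. ∎

### 3.3 Expectation over a General Set

**Theorem 3.8 (General Expectation).** Let $A$ have a density that is bounded below by a positive constant on some open set containing a singular matrix. Let $F$ be an $(S,L)$-model, and assume one of the following:

- $L=1$, with $S$ arbitrary;
- $L=2$ and $S<\binom n{\lfloor n/2\rfloor}$;
- $L\ge2$ and $S<\frac1{42n}\exp\big(n^{3^{1-L}}/20\big)$.

Then
$$\mathbb E\,\|\mathrm{Inv}(A)-F(A)\|^k=\infty\qquad\text{for every real }k\ge1.$$

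*Proof.* In each case Lemma 3.1 gives $S<h(n,L-1)$. The open set contains a ball centered on $\Sigma$. Let $p$ be the uniform density on that ball. The expectation is at least a fixed positive multiple of $R_k(F,\delta)$ for every $\delta$. By Theorem 3.7(a) and Lemma 3.5, this tends to infinity as $\delta\to0$. ∎

For fixed $\varepsilon>0$ and large $n$, the size conditions of Theorems 3.7 and 3.8 hold for all polynomial-size networks of depth at most $(1-\varepsilon)\log_3\log n$. This includes transformers with a fixed number of blocks and unstabilized normalization.

## 4 Where Can: Sizes and Losses That Permit Inversion

### 4.1 A Construction

**Theorem 4.1.** For every $L\ge2$ there is a tame architecture $F_\theta$ of depth $L$ and size $\exp(O(n^{1/(L-1)}\log n))$ such that, for every bounded set $M$ of invertible matrices,
$$\inf_\theta\ \sup_{A\in M}\|\mathrm{Inv}(A)-F_\theta(A)\|=0.$$
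The implied constant is absolute, so the size is polynomial for $L=\lceil\log_2n\rceil+1$.

*Proof.* Write $D=\det A$, and let $Q$ be an entry of the adjugate. The determinant of order $n$ is a product of $O(n)$ matrices of dimensions $n^{O(1)}$ with affine entries, the first a row and the last a column (Mahajan and Vinay, 1997). The same then holds for $D^2Q$.

Multiply these matrices in $L-1$ rounds, in groups of $q=O(n^{1/(L-1)})$. Each entry of a group product is a sum of $n^{O(q)}$ products of $q$ numbers. One layer computes such a product, by
$$y_1\cdots y_q=\frac1{2^qq!}\sum_{\epsilon\in\{\pm1\}^q}\epsilon_1\cdots\epsilon_q\,(\epsilon\cdot y)^q.$$
Thus $L-1$ layers and $n^{O(q)}$ neurons compute $D$ and all the $D^2Q$.

The last layer has activation $x^{-2}$. With $z=\eta DQ$, we output
$$\frac{D^{-2}-(D+\eta D^2Q)^{-2}}{2\eta}=\frac QD-\eta\,Q^2\,\frac{3+2z}{2(1+z)^2}.$$
The first term on the right is the entry of the inverse. The second tends to zero uniformly on $M$ as $\eta\to0$. ∎

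**Corollary 4.2.** Consider uniform data on a bounded open set containing a singular matrix. The least size of a depth-$L$ network with finite mean squared error is

- infinite for $L=1$;
- between $2^n/(n+1)$ and $2^{O(n\log n)}$ for $L=2$;
- $\exp(n^{\Theta(1)})$ for every fixed $L\ge2$.

*Proof.* Combine Theorems 3.8 and 4.1. ∎

### 4.2 Necessity of the Remaining Hypotheses

**The exponent.** For $0<k<1$ and admissible $p$, even $F=0$ has finite error, by (4) in Appendix A.2. The range $k\ge1$ is therefore optimal.

**Piecewise analyticity.** Kolmogorov's (1957) theorem represents any continuous function on an $r$-dimensional cube with two hidden layers and $O(r^2)$ continuous activations. Apply it to $D$ and $D^2Q$, and add the last layer above. This gives arbitrarily small uniform error at depth three and polynomial size. So "piecewise analytic" cannot be weakened to "piecewise continuous".

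**Tameness.** Zhang et al. (2022) give a piecewise analytic activation for which one architecture of constant depth and width $O(r^2)$ is dense in the continuous functions on an $r$-dimensional cube. For compactly supported $p$ it has $\inf_\theta R_k(F_\theta,\delta)=0$ for every $\delta>0$. So Theorem 3.7(b) fails without tameness.

## 5 Discussion and Conclusions

### 5.1 Limitations

The exponents $3^{1-L}$ and $1/(L-1)$ in our lower and upper bounds do not match. For $L\ge3$ the lower bound is informative only for very large $n$. For $L=2$ it already gives $12870$ neurons at $n=16$.

Theorem 3.7(b) gives no rate of convergence in $\delta$. All results assume exact real arithmetic, and none of them rules out good accuracy on well-conditioned data.

### 5.2 Conclusions and Future Work

The obstruction found by Ji et al. holds for every moment of order at least one, and it does not depend on bounded growth. It persists for networks with poles until they are large enough to locate the singular matrices. The least depth at which polynomial size gives finite expected error lies between $\Omega(\log\log n)$ and $O(\log n)$, and closing this gap is the natural next problem.

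## Appendix A: Supplementary Proofs

### A.1 Proof of Lemma 3.1

The monomial $x_1\cdots x_n$ is a path polynomial, and networks without neurons are affine. Hence $h(n,0)=\infty$ and $h(n,\Delta)\ge1$.

At depth one, the degree-$n$ part of a jet is a combination of $S$ powers of linear forms. Its partial derivatives of order $\lfloor n/2\rfloor$ span a space of dimension at most $S$, and this persists in limits. For $x_1\cdots x_n$ the dimension is $\binom n{\lfloor n/2\rfloor}$. This is the argument of Nisan and Wigderson (1997); see also Lin et al. (2017).

The general bound is below $1$ for $n<4$, so assume $n\ge4$. We use a rank measure of shifted partial derivative type. The irrational imbalance between two kinds of variables is due to Limaye et al. (2025), and Amireddy et al. (2022) carried it over to shifted partials. Bounding a rank by two traces follows Kayal et al. (2017). The closest bound at polynomial degree is that of OpenAI (2026) for homogeneous depth-five circuits. We use the lemma as a tool and claim no priority for its consequences for circuits.

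**Step 1: a weighted rank.** Let $\alpha=1/\sqrt2$. Divide a finite set of variables $x_e$ into *lowering* and *raising* ones. A polynomial has bidegree $\beta=(i,j)$ if it is homogeneous of degree $i$ in the former and $j$ in the latter. Put
$$|\beta|=i+j,\qquad\lambda(\beta)=i-\alpha j.$$

Let $V$ have an orthonormal basis indexed by the vectors $m=(m_e)$ of nonnegative integers. A raising variable $x_e$ acts by increasing $m_e$ by one. A lowering variable decreases $m_e$ by one, and gives zero if $m_e=0$. These operators commute, so polynomials act on $V$.

Let $V_{a,b}$ be the finite-dimensional subspace on which the lowering coordinates sum to $a$ and the raising ones to $b$. A polynomial of bidegree $(i,j)$ maps $V_{a,b}$ into $V_{a-i,b+j}$, which is zero if $a<i$.

Give the $m_e$ independent geometric distributions, with $\Pr(m_e\ge r)=2^{-r}$ for lowering variables and $2^{-\alpha r}$ for raising ones. All basis vectors of $V_{a,b}$ have the same probability $\pi_{a,b}$, and $\pi_{a-i,b+j}=2^{i-\alpha j}\pi_{a,b}$ for $a\ge i$. For $g$ of bidegree $\beta$, define
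$$\mathrm{rk}(g)=\sum_{a,b}\pi_{a,b}\operatorname{rank}(g|_{V_{a,b}}),\qquad \mathrm{rk}^*(g)=\sum_{a,b}\pi_{a,b}\dim(gV\cap V_{a,b})=2^{\lambda(\beta)}\mathrm{rk}(g),$$
and
$$\rho(g)=\sqrt{\mathrm{rk}(g)\,\mathrm{rk}^*(g)}=2^{\lambda(\beta)/2}\mathrm{rk}(g).$$
Both $\mathrm{rk}$ and $\mathrm{rk}^*$ are at most $1$, so
$$\rho(g)\le2^{-|\lambda(\beta)|/2}.\tag{2}$$

Within one bidegree, $\rho$ is subadditive and lower semicontinuous. For bihomogeneous $g'$ we have $\mathrm{rk}(g'g)\le\mathrm{rk}(g)$ and $\mathrm{rk}^*(gg')\le\mathrm{rk}^*(g)$. Commutativity gives $\rho(gg')\le\rho(g)$. Hence, for bihomogeneous polynomials,
$$g\in(g_1,\dots,g_R)\quad\Longrightarrow\quad\rho(g)\le\sum_{r=1}^R\rho(g_r).\tag{3}$$

**Step 2: a path polynomial of large rank.** Let $d=\lfloor\sqrt n\rfloor$. Take a graph with a source, $d-1$ interior levels of $d$ vertices each, and a sink, with all edges between consecutive levels. Give each edge its own variable, and let $f$ be the sum of the monomials of all source-to-sink paths. There are $d(d-1)\le n-1$ interior vertices, so $f$ is a path polynomial of degree $d$.

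Put $C_0=1$, and treat the edge levels $\ell=1,\dots,d$ in order. If $C_{\ell-1}\le1$, make level $\ell$ lowering and set $\chi_\ell=2$. Otherwise make it raising and set $\chi_\ell=2^{-\alpha}$. Let $C_\ell=C_{\ell-1}\chi_\ell$. All $C_\ell$ lie in $[1/2,2]$, and $f$ has a bidegree $\beta_f=(i_0,d-i_0)$ with $2^{\lambda(\beta_f)}=C_d$.

Let $T$ be the operator of $f$, and write $\mathrm{tr}_\pi W=\sum_m\Pr(m)W_{mm}$. Cauchy–Schwarz, applied to the eigenvalues of $T^*T$ on the spaces $V_{a,b}$, gives
$$\mathrm{rk}(f)\ge\frac{(\mathrm{tr}_\pi T^*T)^2}{\mathrm{tr}_\pi\big((T^*T)^2\big)}.$$
Distinct paths move $m$ by distinct vectors, so $\mathrm{tr}_\pi T^*T=d^{d-1}2^{-i_0}$.

The denominator is a sum over quadruples of paths, applied alternately forward and backward. Their edges must satisfy $\{e_1,e_3\}=\{e_2,e_4\}$ as multisets at every level. Each quadruple contributes the probability that all intermediate vectors are nonnegative. This probability is a product over levels, with the following factors.

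| Pattern | Lowering level | Raising level |
|---|---|---|
| $e_1=e_2\ne e_3=e_4$ | $1/4$ | $1$ |
| $e_1=e_4\ne e_2=e_3$ | $1/2$ | $2^{-\alpha}$ |
| all four equal | $1/2$ | $1$ |

After the lowering factors are multiplied by $4$, the factor at level $\ell$ is at most
$$\mathbf 1\{e_1=e_2,\ e_3=e_4\}+\chi_\ell\,\mathbf 1\{e_1=e_4,\ e_2=e_3\}.$$

Expand the product by choosing the first or second term at each level. Consider a choice with $r$ switches between consecutive levels. At an interior vertex level, the four paths have $d^2$ possible positions if there is no switch, and $d$ if there is one. So $d^{2(d-1)-r}$ quadruples are counted.

The product of the chosen $\chi_\ell$ telescopes over each run of second terms to a ratio of two of the $C_\ell$. It is therefore at most $2^{r+1}$ in total. Hence
$$\frac{\mathrm{tr}_\pi\big((T^*T)^2\big)}{(\mathrm{tr}_\pi T^*T)^2}\le\sum_r2\binom{d-1}r d^{-r}2^{r+1}=4\Big(1+\frac2d\Big)^{d-1}\le4e^2.$$
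It follows that $\rho(f)\ge1/(4\sqrt2\,e^2)>1/42$.

**Step 3: jets of networks have small rank.** If $\beta=(i,j)$ and $|\beta|=r\ge1$, then
$$|\lambda(\beta)|=\frac{|2i^2-j^2|}{2(i+\alpha j)}\ge\frac1{2r}.$$
The $r+1$ values of $\lambda$ at degree $r$ are spaced by $1+\alpha$, so at most one has absolute value below $1/2$. Thus $\sum_{|\beta|=r}|\lambda(\beta)|^{-1}\le4r$.

Set
$$4\gamma=(n/4)^{3^{-\Delta}},\qquad D_0=1,\qquad D_\ell=4\gamma D_{\ell-1}^3.$$
The $D_\ell$ are nondecreasing, and $D_\Delta=(4\gamma)^{(3^\Delta-1)/2}\le\sqrt n/2<d$.

Take a network of size $S$ and depth $\Delta$ that is analytic at $0$. Let $g_{j,\beta}$ be the component of bidegree $\beta$ in the Taylor series of $g_j$. Let $\mathcal I$ be the ideal generated by
$$g_{j,\beta}^{\lceil\gamma/|\lambda(\beta)|\rceil},\qquad1\le j\le S,\quad1\le|\beta|<d.$$
There are at most $Sn$ generators. By (2), each has $\rho\le2^{-\gamma/2}$.

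We claim that for any affine combination of the input and the neurons in the first $\ell$ layers, all bihomogeneous components of degree above $D_\ell$ lie in $\mathcal I$. This is clear for $\ell=0$.

For a neuron $\sigma_j(g_j)$ in layer $\ell$, each component is a linear combination of products $\prod_{\beta\ne0}g_{j,\beta}^{\,t_\beta}$. Suppose such a product is not in $\mathcal I$. By induction it uses only $|\beta|\le D_{\ell-1}$. By the choice of generators, $t_\beta<\gamma/|\lambda(\beta)|$. Its degree is therefore at most
$$\gamma\sum_{1\le r\le D_{\ell-1}}4r^2\le D_\ell.$$
This proves the claim.

The component of bidegree $\beta_f$ of the output thus lies in $\mathcal I$. By (3) it has $\rho\le Sn2^{-\gamma/2}$. If $f\in\mathcal J_d(S,\Delta)$, lower semicontinuity and Step 2 give $S\ge2^{\gamma/2}/(42n)$. Finally,
$$\frac{\gamma\log2}2\ge\frac{\log2}{8\cdot4^{1/3}}\,n^{3^{-\Delta}}\ge\frac1{20}\,n^{3^{-\Delta}}.\qquad∎$$

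### A.2 Proof of Lemma 3.5

At $Y\in\Sigma$ we have $\nu=uv^\top$, where $u,v$ are unit vectors with $u^\top Y=0$ and $Yv=0$. With $Y^\dagger$ the pseudoinverse,
$$(Y+s\nu)^{-1}=Y^\dagger+\nu^\top/s.$$
By the singular value decomposition, almost every $A$ is uniquely of the form $Y+s\nu$ with $|s|<s_{n-1}(Y)$. In that case $s_n(A)=|s|$.

Near $\mathrm{diag}(s_1,\dots,s_{n-1},0)$, the surface $\Sigma$ is the graph $a_{nn}=\sum_{i<n}a_{ni}a_{in}/s_i$ up to terms of third order. Its nonzero principal curvatures are therefore $\pm1/s_i$. Hence
$$dA=J(Y,s)\,d\omega\,ds,\qquad J(Y,s)=\prod_{i<n}\Big(1-\frac{s^2}{s_i(Y)^2}\Big).$$
Put $J=0$ for $|s|\ge s_{n-1}(Y)$. For every $k>0$ we obtain
$$R_k(F,\delta)=\int_\delta^\infty s^{-k}\Phi_F(s)\,ds,\tag{4}$$
where
$$\Phi_F(s)=\int_\Sigma\sum_\pm\big\|sY^\dagger\pm\nu^\top-sF(Y\pm s\nu)\big\|^k\,p(Y\pm s\nu)\,J(Y,s)\,d\omega.$$

Where $J>0$, the matrix $sY^\dagger$ is uniformly bounded. Also $p(Y\pm s\nu)\le Ce^{-\|Y\|_F}$, which is $\omega$-integrable because $\Sigma$ is a semialgebraic cone. Dominated convergence gives $\Phi_0(s)\to c_k$ as $s\to0$. Since $R_k(0,\delta)$ is finite for each $\delta>0$, this proves the stated asymptotics for $k\ge1$. It also shows that $R_k(0,0)<\infty$ for $k<1$.

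We next show that
$$\liminf_{s\to0}\ \inf_{F\in\mathcal F}\Phi_F(s)\ge c_k.\tag{5}$$
Take sequences $F_j$ and $\delta_j$ that realize this lower limit. Pass to a subsequence along which (1) holds almost everywhere. Fix such a point $Y$ at which $p$ is continuous and positive, and let $G_j^\pm=\delta_jF_j(Y\pm\delta_j\nu)$.

Along any subsequence on which the integrand stays bounded, the $G_j^\pm$ are bounded. Then (1) gives $G_j^+-G_j^-\to0$. By the triangle inequality, the two norms in the integrand sum to at least $2\|\nu^\top\|-o(1)$. By convexity, their $k$-th powers sum to at least $2\|\nu^\top\|^k-o(1)$.

So the integrand has lower limit at least $2\|\nu^\top\|^kp(Y)$ almost everywhere, and Fatou's lemma gives (5). Insert (5) in (4) and use $\int_0^1s^{-k}ds=\infty$ to finish. ∎

### A.3 Proof of Lemma 3.6

We need two auxiliary facts. The first adapts to analytic networks the use of Furstenberg's (1967) formula by Bhattacharjee et al. (2025).

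**Lemma A.1.** Let $\varphi$ be continuous near $x_0$. Suppose that near $(x_0,\varphi(x_0))$ an analytic network $g(x,t)\not\equiv0$ of size $S$ and depth $\Delta$ vanishes on the graph of $\varphi$. Then there are points arbitrarily close to $x_0$ at which $\varphi$ is analytic and has its $d$-jet in $\mathcal J_d(2d(S+1),\Delta+1)$.

*Proof.* Work in an arbitrarily small box containing the local graph. Let $m\ge1$ be least such that $\partial_t^mg$ does not vanish identically on the graph. Such an $m$ exists, since otherwise $g$ would vanish on the box.

Move to a point of the graph where $\partial_t^mg\ne0$. The implicit function theorem for $\partial_t^{m-1}g$ shows that $\varphi$ is analytic there. Hence $g=u\cdot(t-\varphi)^m$ with $u\ne0$, and we may assume $u>0$.

For small $\eta>0$, the equation $u^{1/m}(t-\varphi)=\eta$ defines an analytic graph on which $g=\eta^m$ and $\partial_tg\ne0$. Its jets converge to those of $\varphi$ as $\eta\to0$. Since $\mathcal J_d$ is closed, it suffices to treat $m=1$.

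Translate and normalize so that $\varphi(0)=0$ and $\partial_tg(0,0)=1$. Put $G=t-g$. On a small complex circle about $t=0$ we have $|G|<|t|$ for $x$ near $0$. The residue theorem and integration by parts give
$$\varphi(x)=\frac1{2\pi i}\oint t\,\frac{\partial_tg}g\,dt=-\frac1{2\pi i}\oint\log\Big(1-\frac Gt\Big)dt=\sum_{r\ge1}\frac1r\,[t^{r-1}]\,G(x,t)^r.$$

Every monomial of $G$ contains an $x$-variable or $t^2$. A monomial of $G^r$ of $x$-degree at most $d$ thus has $t$-degree at least $2(r-d)$. So only the terms $r\le2d-1$ affect the $d$-jet.

Replace each coefficient extraction by a forward difference quotient with step $\tau$. As $\tau\to0$, the $d$-jet of $\varphi$ is the limit of the $d$-jets of functions
$$\sum_{i=0}^{2d-2}P_{i,\tau}\big(G(x,i\tau)\big),$$
where the $P_{i,\tau}$ are univariate polynomials. These are analytic networks of size at most $2d(S+1)$ and depth at most $\Delta+1$. ∎

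The second fact is a standard consequence of o-minimality. We use three properties (van den Dries, 1998):

- A definable set has a null boundary.
- A definable function is locally $C^d$ off a null set.
- In a definable family of univariate functions, the number of monotone pieces is uniformly bounded.

**Lemma A.2.** Let $u_\kappa:[0,1]^r\to[-1,1]$ be a definable family. For all $d\ge0$ and $\eta>0$ there is a constant $C$ with the following property. For each $\kappa$, at all points outside a set of measure at most $\eta$, the function $u_\kappa$ is locally $C^d$ and its derivatives of order at most $d$ are bounded by $C$.

*Proof.* We use induction on $d$, the case $d=0$ being clear. Along axis-parallel segments, $u_\kappa$ has at most $m$ monotone pieces, with $m$ independent of $\kappa$. Thus $\int|\partial_iu_\kappa|\le2m$. By Markov's inequality, all first derivatives are bounded by a uniform constant $C_1$ outside a set of measure $\eta/2$.

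Let $v_{\kappa,i}=\partial_iu_\kappa/C_1$ on the set where this quotient exists and lies in $[-1,1]$, and let $v_{\kappa,i}=0$ elsewhere. These functions form definable families, and the sets have null boundaries. Apply the induction hypothesis to them with $d-1$ and $\eta/(2r)$. ∎

*Proof of Lemma 3.6.* Cover $K$ by finitely many semialgebraic analytic charts $\xi\mapsto Y(\xi)$ of $\Sigma$, each defined on a neighborhood of the unit cube. Suppose the lemma fails. Then in one chart there are $\eta>0$, $\delta_j\to0$ and boundaries $Z_j=Z_{\theta_j,y_j}$ such that
$$W_j=\{\xi\in[0,1]^{n^2-1}:\ Y(\xi)+s\nu(Y(\xi))\in Z_j\text{ for some }|s|\le\delta_j\}$$
has measure greater than $\eta$.

On $W_j$ let $\zeta_j(\xi)$ be the least such $s$, and put $\zeta_j=0$ elsewhere. The functions $\zeta_j/\delta_j$ belong to one definable family, with parameters $(\theta,y,\delta)$.

Fix a path polynomial $f$ of degree $d$. By Lemma A.2, there is an interior point $\xi_j$ of $W_j$ near which $\zeta_j$ is $C^d$ and at which its $d$-jet is $O(\delta_j)$. Pass to a subsequence with $\xi_j\to\xi_*$. The $d$-jets of the maps $Y+\zeta_j\nu$ at $\xi_j$ then converge to that of $Y$ at $\xi_*$.

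Choose invertible $P,Q$ with $PY(\xi_*)Q=\mathrm{diag}(I_{n-1},0)$, and use the affine coordinates
$$PAQ=\begin{pmatrix}I-X&b\\c^\top&t\end{pmatrix},\qquad x=(X,b,c).$$
Near the origin, $\Sigma$ is the graph of $\varphi_*(x)=c^\top(I-X)^{-1}b$. By the inverse function theorem, for large $j$ the map $Y+\zeta_j\nu$ near $\xi_j$ parametrizes the graph of a $C^d$ function $\varphi_j$ near a point $x_j$. This graph lies in $Z_j$. Inversion and composition are continuous on jets, so the $d$-jet of $\varphi_j$ at $x_j$ tends to that of $\varphi_*$ at $0$.

Append the neuron $\mathbf 1\{N_{\theta_j}>y_j\}$ to the network. The result has size $S+1$ and depth $L+1$. The new neuron is discontinuous at every point of $Z_j$, so no point of the graph of $\varphi_j$ is regular.

Apply Lemma 3.2 and then Lemma A.1 to arbitrarily small pieces of this graph around $x_j$. They give points tending to $x_j$ at which the $d$-jet of $\varphi_j$ lies in $\mathcal J_d(2n(S+1),L+1)$. This set is closed, so it contains the jet of $\varphi_j$ at $x_j$, and hence the jet of $\varphi_*$ at $0$.

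Substituting the linear forms that define $f$ gives $f\in\mathcal J_d(2n(S+1),L+1)$. Since $f$ was arbitrary, $h(n,L+1)\le2n(S+1)$. This contradicts the hypothesis. ∎
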